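# Optimal Approximation Rates for Copula Mixtures with Nonparametric and Spline Quasi-Interpolation Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula mixtures with nonparametric marginals are used in clustering because they are more flexible than Gaussian mixtures. We measure this flexibility by the Kolmogorov distance from the best mixture with $K$ clusters to the worst $D$-variate distribution with uniform marginals. For the Gaussian, Clayton, Gumbel and Frank copulas with unrestricted parameters, the error has exact order $K^{-2}$ when $D=2$. In general it is $K^{-\alpha}$ up to logarithmic factors, where $\alpha=2^{D-1}/(2^{D-1}-1)$, and a logarithmic factor is necessary when $D\ge4$. Gaussian mixtures cannot do better than $K^{-1}$.

The exponent $\alpha$ cannot be improved by adding copulas whose conditional medians have a bounded number of monotone pieces, or vines whose first tree consists of such copulas. When $D=2$ and the marginals are the spline quasi-interpolants of Tamborrino, Falini and Mazzia on $N$ bins, the exact order is $K^{-2}+N^{-1}$. With Rice's rule and $n$ observations, the worst-case error is therefore at least of order $n^{-1/3}$ for any number of clusters.

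**Keywords:** Copulas, Finite Mixtures, Spline Quasi-Interpolation, Lower Bounds, Erdős–Szekeres Theorem

## 1 Introduction

Finite mixtures describe a distribution through a small number of simple components, so a basic property of a mixture model is the accuracy it can reach with $K$ components. Copulas enlarge the supply of components by separating the dependence from the marginals. They have been used for clustering with parametric marginals [2], with vine constructions [3] and with kernel estimates of the marginals [4]. Tamborrino, Falini and Mazzia [1] estimate the marginals by B-spline Hermite quasi-interpolation (BSHQI), and let each cluster choose among the Gaussian, Clayton, Gumbel and Frank copulas. They assess the marginal estimator with the Kolmogorov–Smirnov statistic, and their clustering algorithm outperforms the Gaussian Mixture Model (GMM) in experiments. We ask how much better than a GMM such a model can fit a joint distribution, and whether other copulas or other marginal estimators could increase the gain.

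Several related results are known. Khaled and Kohn [5] show that mixtures of Archimedean or of elliptical copulas are not dense when all components have uniform marginals. Checkerboard, check-min and shuffle approximations are studied in [6]. When every cluster has its own marginals, point masses are admissible components, and the theorem of Aistleitner, Bilyk and Nikolov [7] gives the error $K^{-1}(\log K)^{D-1/2}$ for every target. The related approximation of bivariate copulas by permutations is treated in [8]. We know of no earlier bound for this model that is faster than $K^{-1}$ for all targets, and of no earlier lower bound.

In this work we determine the exponent in every dimension, and the exact order in the plane. Put

$$P=2^{D-1},\qquad \alpha=\frac{P}{P-1}=2,\ \frac43,\ \frac87,\ \ldots$$

The table lists the bounds on the worst-case Kolmogorov distance, up to constants depending on $D$. The targets are all distributions with uniform marginals, with no smoothness bound. The copulas are those of [1] with unrestricted parameters.

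| Model | Lower bound | Upper bound |
|---|---|---|
| GMM | $K^{-1}$ | $K^{-1}(\log K)^{D-1/2}$ |
| Arbitrary marginals, $D=2$ | $K^{-2}$ | $K^{-2}$ |
| Arbitrary marginals, $D=3$ | $K^{-4/3}$ | $K^{-4/3}(\log K)^{5/2}$ |
| Arbitrary marginals, $D\ge4$ | $K^{-\alpha}(\log K)^{1/(2P-2)}$ | $K^{-\alpha}(\log K)^{D-1/2}$ |
| BSHQI marginals on $N$ bins, $D=2$ | $K^{-2}+N^{-1}$ | $K^{-2}+N^{-1}$ |

The exponent comes from the Erdős–Szekeres theorem [9] and from de Bruijn's sharp extension of it to vectors, see [10]. The planar bound needs a further idea, because approximating first by $K^2$ points already loses a logarithm [11]. We prove instead that every permutation of length $n$ is within discrepancy $O(n/K^2+1)$ of a union of $K$ monotone sequences. The proof borrows block-monotone sequences, and the labeling of points by their length, from Suk and Zeng [12]. The logarithmic lower bound uses Roth's orthogonal function method [13].

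Section 2 defines the model and the classes of copulas. Section 3 proves the upper bounds. Section 4 proves the lower bounds in the number of clusters. Section 5 treats the number of bins and the comparison with GMM, and Section 6 concludes.

## 2 Copula Mixture Model with BSHQI marginals

Let $D\ge2$. We identify a probability measure with its cumulative distribution function (CDF) and write $\|G-H\|=\sup_x|G(x)-H(x)|$. We repeatedly use the following consequence of inclusion–exclusion. If $\|G-H\|\le\varepsilon$, then $G$ and $H$ differ by at most $2^s\varepsilon$ on any half-open box that constrains $s$ coordinates. Monotonicity is meant in the weak sense unless stated otherwise.

Let $N\ge3$, $h=1/N$ and $x_i=ih$. Let $B_{-2},\ldots,B_{N-1}$ be the quadratic B-splines on this mesh of $[0,1]$, with coincident end knots. Suppose that a CDF $F$ on $[0,1]$ gives masses $p_0,\ldots,p_{N-1}$ to the bins. By [1, Section 2], its BSHQI approximation $QF$ has density $\sum_i p_ib_i$, where

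$$b_0=\frac{B_{-2}+B_{-1}}h,\qquad b_i=\frac{B_{i-1}}h\quad(1\le i\le N-2),\qquad b_{N-1}=\frac{B_{N-2}+B_{N-1}}h .$$

Each $b_i$ is a unimodal probability density, is bounded by $N$, and vanishes outside $[x_i-h,x_{i+1}+h]$. Thus $Q$ moves mass by at most $2h$, and

$$F(x-2h)\le QF(x)\le F(x+2h).\tag{1}$$

**Definition 2.1.** Let $S$ be a set of $D$-dimensional copulas. The class $\mathcal M_K(S)$ consists of the mixtures

$$H(x)=\sum_{k=1}^K\pi_k\,C_k\big(F_{k1}(x_1),\ldots,F_{kD}(x_D)\big),\qquad \pi_k\ge0,\quad\sum_k\pi_k=1,\tag{2}$$

with $C_k\in S$ and arbitrary univariate CDFs $F_{kj}$. The subclass $\mathcal M_{K,N}(S)$ requires every $F_{kj}$ to be of the form $QF$. We set

$$E_K(S)=\sup_G\inf_{H\in\mathcal M_K(S)}\|G-H\|,\qquad E_{K,N}(S)=\sup_G\inf_{H\in\mathcal M_{K,N}(S)}\|G-H\|,$$

where $G$ ranges over all $D$-dimensional copulas.

The algorithm of [1], run on this mesh, returns an element of $\mathcal M_{K,N}(S)$. Clearly $E_{K,N}\ge E_K$. Polynomial copulas are uniformly dense among copulas, so restricting $G$ to them changes neither supremum.

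A *pattern* is a vector $\sigma\in\{-1,1\}^D$ with $\sigma_1=1$, so there are $P$ patterns. A subset of $\mathbb R^D$ is *$\sigma$-monotone* if any two of its points can be named $p,q$ so that $\sigma_j(q_j-p_j)\ge0$ for all $j$. For $T$ uniform on $(0,1)$, let $M^\sigma$ be the law of the vector whose $j$-th entry is $T$ if $\sigma_j=1$ and $1-T$ otherwise. A distribution on a finite $\sigma$-monotone set admits $M^\sigma$ as a copula.

**Definition 2.2.** The set $S$ is *full* if its uniform closure contains every $M^\sigma$.

**Definition 2.3.** Let $U\sim C$. An ordered pair $(i,j)$ with $i\ne j$ is *$r$-regular* for $C$ if there is a function $\mu:(0,1)\to[0,1]$ such that:

- $(0,1)$ splits into at most $r$ intervals, possibly single points, on each of which $\mu$ is monotone;
- almost surely, $\Pr(U_j\le\mu(U_i)\mid U_i)\ge\frac12$ and $\Pr(U_j\ge\mu(U_i)\mid U_i)\ge\frac12$.

The set $S$ is *$r$-regular* if all pairs are $r$-regular for all $C\in S$.

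The upper bounds need a full set, and the lower bounds need a regular one. The next lemma shows that the set used in [1] is both.

**Lemma 2.4.**

a) The Gaussian copulas form a full set. For $D=2$, so do the Frank copulas.

b) The Gaussian, Student, Clayton, Gumbel and Frank copulas form a $1$-regular set. One can take $\mu$ nondecreasing for the Gumbel copulas, and for the Clayton and Frank copulas with positive parameter.

c) Suppose that $(u,\theta)\mapsto C_\theta(u)$ is definable in an o-minimal expansion of the real field. Then $\{C_\theta\}$ is $r$-regular for some $r$.

Part c) covers every family with a semialgebraic parameter set that is given by a finite formula in arithmetic operations, powers, $\exp$, $\log$, $\min$ and $\max$. Indeed, the real exponential field is o-minimal [14].

**Proof.** For a), take the correlation matrix $(1-\delta)\sigma\sigma^T+\delta I$ with $\delta\to0$, or let the Frank parameter tend to $\pm\infty$.

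For b), note that each family is closed under passing to bivariate marginals. In a standardized Gaussian or Student pair with correlation parameter $\rho$, the second variable is conditionally symmetric about $\rho$ times the first. Its conditional median is therefore monotone.

For an Archimedean copula with generator $\psi$,

$$\Pr(U_j\le v\mid U_i=u)=\frac{\psi'(s+t)}{\psi'(s)},\qquad s=\psi^{-1}(u),\quad t=\psi^{-1}(v).$$

In the three positively dependent cases $-\psi'$ is completely monotone, hence log-convex. The ratio is then nondecreasing in $s$ and nonincreasing in $u$, so the median is nondecreasing. A Frank copula with negative parameter is a reflection of one with positive parameter. For a Clayton parameter $\theta\in(-1,0)$, the ratio is $(1-t/(1-s))_+^{-1/\theta-1}$, which is monotone in $s$. For $\theta=-1$ we have $U_j=1-U_i$.

For c), let $C_\theta^{ij}$ be a bivariate marginal. It is definable and Lipschitz, so its right partial derivative exists. The function

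$$\mu_\theta(u)=\inf\{v\in[0,1]:\partial_u^+C^{ij}_\theta(u,v)\ge1/2\}$$

is definable in $(u,\theta)$, and it is a conditional median for almost every $u$. By the monotonicity and cell decomposition theorems [15, Chapter 3], the members of a definable family of univariate functions have a uniformly bounded number of monotone pieces. ∎

## 3 Approximation by Copula Mixtures

### 3.1 Monotone rearrangements in the plane

Let $\Gamma=\{1,\ldots,n\}^2$. We write $p\le q$ or $p<q$ when the inequality holds in both coordinates. A set $Z\subset\Gamma$ is *generic* if it has at most one point in each row and each column. Its counting function is

$$\kappa_Z(z)=\#\{p\in Z:p\le z\},\qquad z\in\Gamma.$$

A *rearrangement* of $Z$ is a generic set that occupies the same rows and columns.

Let $Z^\downarrow$ be the decreasing rearrangement of $Z$. If $a$ points of $Z$ have $p_1\le z_1$ and $b$ points have $p_2\le z_2$, then $\kappa_{Z^\downarrow}(z)=(a+b-|Z|)_+$. Moreover, $a+b-|Z|=\#\{p\in Z:p\le z\}-\#\{p\in Z:p>z\}$. Hence

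$$\kappa_Z(z)-\kappa_{Z^\downarrow}(z)=\min\big(\#\{p\in Z:p\le z\},\ \#\{p\in Z:p>z\}\big).\tag{3}$$

We shall split $Z$ into pieces whose errors (3) are small and are supported on nearly disjoint sets.

Fix an integer $t\ge1$. An *increasing ladder* of length $k$ is a sequence of $k$ blocks, of $t$ points each, such that $p<q$ whenever $p$ lies in an earlier block than $q$. A *decreasing ladder* is the image of an increasing one under reversal of the rows. These are the block-monotone sequences of [12].

**Lemma 3.1.** A generic set $Z$ with $|Z|<k^2t$ has a partition $Z_1\cup Z_2$ such that $Z_1$ contains no increasing ladder of length $k$, and $Z_2$ contains no decreasing ladder of length $k$.

**Proof.** We first show that an increasing and a decreasing ladder share at most $t$ points. This is clear if all common points lie in one block of the increasing ladder. Otherwise let $p,q$ be common points in different blocks of it. Then $p$ and $q$ are comparable, so they lie in the same block of the decreasing ladder. Any other common point is comparable with $p$ or with $q$, so it lies in that block too.

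Now remove increasing ladders of length $k$ from $Z$ for as long as possible. Let $Z_1$ be the remainder and $Z_2$ the union of the removed ladders. At most $k-1$ ladders are removed, so a decreasing ladder in $Z_2$ has at most $(k-1)t$ points. ∎

A set $\Omega\subset\Gamma$ is *order-convex* if $p,q\in\Omega$ and $p\le z\le q$ imply $z\in\Omega$.

**Lemma 3.2.** An order-convex set $\Omega$ has a partition $V_1,W_1,V_2,W_2,\ldots$ with the following properties.

a) Each $V_s$ has a least element $v^s$, and each $W_s$ has a greatest element $w^s$.

b) Points in different sets $V_s$ are incomparable, and so are points in different sets $W_s$.

**Proof.** Put $\Omega_1=\Omega$ and alternate the following two steps until nothing remains.

- Let $v^s$ be the lowest point in the leftmost column of $\Omega_s$. Put $V_s=\{p\in\Omega_s:p_2\ge v^s_2\}$ and $\Omega'_s=\Omega_s\setminus V_s$.
- Let $w^s$ be the rightmost point in the top row of $\Omega'_s$. Put $W_s=\{p\in\Omega'_s:p_1\le w^s_1\}$ and $\Omega_{s+1}=\Omega'_s\setminus W_s$.

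Property a) is immediate. The sets $\Omega_s$ and $\Omega'_s$ are order-convex, since they are intersections of $\Omega$ with coordinate half-planes.

To prove b), let $q\in V_s$ and $p\in\Omega_{s+1}$. Then $p_2\le w^s_2<q_2$, so comparability would mean $p\le q$. In that case $(p_1,w^s_2)\in\Omega_s$ by order-convexity. This point lies in the top row of $\Omega'_s$ and to the right of $w^s$, a contradiction.

Likewise, let $p\in W_s$ and $q\in\Omega'_{s+1}$. Then $p_1<v^{s+1}_1\le q_1$, so comparability would mean $p\le q$. In that case $(v^{s+1}_1,q_2)\in\Omega'_s$. This point lies in the leftmost column of $\Omega_{s+1}$ and below $v^{s+1}$, a contradiction. ∎

**Theorem 3.3.** Let $Z\subset\Gamma$ be a generic set of $n$ points and let $k\ge1$. Then $Z$ has a rearrangement $Z'$ that is a union of at most $2k$ increasing and $2k$ decreasing sets, and satisfies

$$\max_{z\in\Gamma}|\kappa_Z(z)-\kappa_{Z'}(z)|\le\frac{2n}{k^2}+4 .$$

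**Proof.** Take $t=\lfloor n/k^2\rfloor+1$ and split $Z$ by Lemma 3.1. Let $\ell(z)$ be the greatest length of an increasing ladder in $\{p\in Z_1:p\le z\}$. The function $\ell$ is nondecreasing with values in $\{0,\ldots,k-1\}$, so its level sets are order-convex.

Suppose that $z\le z'$ and $\ell(z)=\ell(z')$. Fewer than $t$ points of $Z_1$ satisfy $z<p\le z'$, since $t$ such points would extend a ladder. The row and the column of $z$ hold at most two further points. Therefore

$$\#\{p\in Z_1:z\le p\le z'\}\le t+1.\tag{4}$$

Apply Lemma 3.2 to each level set, and form the two pieces $Z_1\cap\bigcup_sV_s$ and $Z_1\cap\bigcup_sW_s$. This partitions $Z_1$ into at most $2k$ pieces. Replace each piece by its decreasing rearrangement, and call the union $Z'_1$.

Fix $z\in\Gamma$. By (3), a piece contributes an error at $z$ only if it contains points $p\le z<q$. Its level must then be $\ell(z)$, so at most two pieces contribute.

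- Suppose the piece is of type $V$. All its points $\le z$ are comparable with $q$, so they lie in a single $V_s$. They therefore lie between $v^s$ and $z$.
- Suppose the piece is of type $W$. All its points $>z$ are comparable with $p$, so they lie in a single $W_s$. They therefore lie between $z$ and $w^s$.

By (3) and (4), each contribution is at most $t+1$. Thus $0\le\kappa_{Z_1}-\kappa_{Z'_1}\le2(t+1)$.

Apply the same construction to $Z_2$ with the rows reversed. It gives a rearrangement $Z'_2$ made of at most $2k$ increasing sets. The number of points with $p_1\le z_1$ and $p_2>z_2$ decreases by an amount in $[0,2(t+1)]$. The columns are preserved, so $0\le\kappa_{Z'_2}-\kappa_{Z_2}\le2(t+1)$. The two errors have opposite signs, and $Z'=Z'_1\cup Z'_2$ has the stated properties. ∎

### 3.2 Upper bounds

We use the following result [7, Theorem 1]. For every Borel probability measure on $[0,1]^D$ and every $n\ge2$, there are $n$ points of $[0,1]^D$ whose empirical CDF is within $O_D(n^{-1}(\log n)^{D-1/2})$ of it.

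**Theorem 3.4.** Let $S$ be full and $K\ge4$.

a) If $D=2$, then $E_K(S)\le2\lfloor K/4\rfloor^{-2}$.

b) For every $D\ge2$, $E_K(S)=O_D\big(K^{-\alpha}(\log K)^{D-1/2}\big)$.

c) If $e$ denotes the bound in a) or b), then $E_{K,N}(S)\le(2D+1)e+4D/N$.

**Proof.** A distribution on a union of $K$ finite monotone sets has the form (2) with copulas $M^\sigma$. Since $S$ is full, we can replace these copulas by members of $S$ and change the CDF arbitrarily little. It therefore suffices to approximate $G$ by such distributions.

To prove a), draw $n$ independent points from $G$. Almost surely they have no ties, and their empirical CDF converges uniformly to $G$. Apply Theorem 3.3 to their ranks with $k=\lfloor K/4\rfloor$, and map the ranks back to the observed coordinates. The empirical CDF changes by at most $2/k^2+4/n$. Let $n\to\infty$.

To prove b), take the points given by [7] with $n=\lfloor(K/2)^\alpha\rfloor$. A real sequence of length $s$ has a monotone subsequence of length at least $\sqrt s$ [9]. Sort any $s$ points by their first coordinate and apply this fact $D-1$ times. The result is a monotone subset of at least $s^{1/P}$ points.

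Remove such subsets repeatedly. A step that reduces the number of remaining points from $s$ to $s'$ satisfies $\sum_{s'<i\le s}i^{-1/P}\ge1$. Hence the number of steps is at most

$$\sum_{i=1}^ni^{-1/P}\le2n^{1-1/P}\le K.$$

To prove c), let $H$ be one of the mixtures just constructed, so that its marginals $F_{kj}$ are supported in $[0,1]$. Let $\hat H$ be obtained by replacing each $F_{kj}$ with $QF_{kj}$. Copulas are $1$-Lipschitz in each argument, so (1) gives

$$|H(x)-\hat H(x)|\le\sum_{j=1}^D\sum_{k=1}^K\pi_k\big(F_{kj}(x_j+2h)-F_{kj}(x_j-2h)\big).$$

The inner sum is the mass that the $j$-th marginal of $H$ gives to an interval of length $4h$. It is therefore at most $4h+2\|G-H\|$, and c) follows. ∎

**Observation 3.5.** The bounds a) and b) hold for every distribution on $\mathbb R^D$. Write it as $G(G_1,\ldots,G_D)$ by Sklar's theorem. Approximate the copula $G$ by a mixture $H$ supported in $(0,1)^D$, moving any boundary points slightly inward. Then $H(G_1,\ldots,G_D)$ belongs to $\mathcal M_K(S)$, and its error is at most $\|G-H\|$.

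## 4 Lower bounds for the number of clusters

The next lemma shows that a regular cluster can concentrate on the graph of a function only along a few monotone parts of that graph. For a function $\phi:J\to\mathbb Z$ with $J\subset\mathbb Z$, the event $\xi'\ne\phi(\xi)$ is understood to include $\xi\notin J$.

**Lemma 4.1.** Let $X$ have CDF $C(F_1,\ldots,F_D)$, and let $(i,j)$ be $r$-regular for $C$. Let $\xi$ and $\xi'$ be nondecreasing integer-valued functions of $X_i$ and $X_j$, respectively, and let $\phi:J\to\mathbb Z$. There are sets $A_1,\ldots,A_r\subset J$, possibly empty, such that:

a) $\phi$ is monotone on $A_s$, in the direction of $\mu$ on its $s$-th interval;

b) $a\le a'$ whenever $a\in A_s$, $a'\in A_{s'}$ and $s<s'$;

c) $\Pr(\xi\notin A_1\cup\cdots\cup A_r)\le2\Pr(\xi'\ne\phi(\xi))$.

**Proof.** Realize $X$ by applying the quantile functions to $U\sim C$. Then $\xi=g(U_i)$ and $\xi'=g'(U_j)$ for nondecreasing functions $g,g'$. Set $g'(0)=-\infty$ and $g'(1)=+\infty$. Let $I_1,\ldots,I_r$ be the intervals of Definition 2.3, from left to right, and put

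$$A_s=\{g(u):u\in I_s,\ g(u)\in J,\ g'(\mu(u))=\phi(g(u))\}.$$

Since $g(u)<g(u')$ implies $u<u'$, properties a) and b) hold.

Suppose that $g(U_i)$ lies in no $A_s$. Then either $\xi\notin J$, or $g'(\mu(U_i))\ne\phi(\xi)$. If $g'(\mu(U_i))>\phi(\xi)$, then $U_j\ge\mu(U_i)$ implies $\xi'>\phi(\xi)$. The opposite inequality is symmetric. In every case $\Pr(\xi'\ne\phi(\xi)\mid U_i)\ge1/2$, which proves c). ∎

Our targets are built on de Bruijn's lexicographic construction. Consider finitely many *levels* $l=1,2,\ldots$, each with a pattern $\sigma^l$ and an integer base $m_l$. To a word $(a_l)$ with $0\le a_l<m_l$ associate a point $y\in\mathbb Z^D$ as follows. The $l$-th mixed-radix digit of $y_j$, most significant first, is $a_l$ if $\sigma^l_j=1$ and $m_l-1-a_l$ otherwise.

Let $\Lambda$ be the set of these points. Each coordinate maps $\Lambda$ bijectively onto $\{0,\ldots,|\Lambda|-1\}$. If two words first differ at level $l$, the difference of their points has sign vector $\pm\sigma^l$. Within a $\sigma$-monotone subset, a word is therefore determined by its letters at the levels with pattern $\sigma$. Hence

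$$\text{a }\sigma\text{-monotone subset of }\Lambda\text{ has at most }\prod_{l:\,\sigma^l=\sigma}m_l\text{ points.}\tag{5}$$

### 4.1 The optimal exponent

Let $\sigma^1,\sigma^2,\ldots$ run cyclically through the $P$ patterns, and let $a_1,a_2,\ldots$ be independent fair bits. Let the $l$-th binary digit of $U_j$ be $a_l$ if $\sigma^l_j=1$ and $1-a_l$ otherwise. The law $G^*$ of $U$ is a copula. For $D=2$, the second coordinate is obtained from the first by flipping every other binary digit. This one copula is hard to approximate for every $K$.

**Theorem 4.2.** Let $H$ be a mixture (2) with arbitrary marginals. Suppose that, for each $k$, the $r$-regular pairs of $C_k$, taken as undirected edges, connect $\{1,\ldots,D\}$. Then

$$\|G^*-H\|\ge\frac{(2r^{D-1}K)^{-\alpha}}{D\,2^{D+P+2}} .$$

In particular, $E_K(S)\ge c_{D,r}K^{-\alpha}$ for every $r$-regular $S$, with $c_{D,r}>0$.

**Proof.** Put $R=r^{D-1}K$ and $\varepsilon=\|G^*-H\|$. Let $m$ be the least power of two with $m^{P-1}\ge2R$, and let $n=m^P$. Then $Rm\le n/2$ and $n\le2^P(2R)^\alpha$.

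Build $\Lambda$ from the first $P\log_2m$ patterns, all with base $2$. It has $n$ points, and by (5) its monotone subsets have at most $m$ points. Put $\xi_j=\lceil nX_j\rceil-1$. Under $G^*$ the vector $\xi$ is uniform on $\Lambda$. Under $H$, therefore, each value of $\xi_1$ has probability at most $1/n+2\varepsilon$, and

$$\sum_k\pi_k\delta_k\le2^Dn\varepsilon,$$

where $\delta_k$ is the probability of $\xi\notin\Lambda$ in cluster $k$.

Fix $k$ and a spanning tree of $r$-regular pairs of $C_k$. For each edge $(i,j)$, apply Lemma 4.1 to $\xi_i$, $\xi_j$ and the map $\phi(y_i)=y_j$, $y\in\Lambda$. Choose one set $A_s$ for each edge, and consider the points $y\in\Lambda$ such that, for every edge $(i,j)$, the coordinate $y_i$ lies in the chosen set.

The difference of two distinct such points has no zero entry, and the relative signs of its entries are prescribed along every edge. Since the tree is connected, these points form a monotone set.

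There are at most $r^{D-1}$ choices. By Lemma 4.1 c), in cluster $k$ the vector $\xi$ lies in one of the resulting sets with probability at least $1-\delta_k-2(D-1)\delta_k$. Over all clusters these sets contain at most $Rm$ points. Hence

$$1-(2D-1)2^Dn\varepsilon\le Rm\Big(\frac1n+2\varepsilon\Big)\le\frac12+n\varepsilon .$$

This gives $n\varepsilon\ge1/(D2^{D+2})$, and the theorem follows. ∎

**Observation 4.3.** The pair copulas in the first tree of a vine are its bivariate marginals along a spanning tree. Theorem 4.2 therefore applies to vine mixtures whenever these pair copulas are $r$-regular, a property that is preserved by rotations. The tree may depend on the cluster. The copulas in the higher trees are unrestricted, and no simplifying assumption is needed.

### 4.2 A logarithm is necessary from dimension four

Theorems 3.4 and 4.2 give a pure power law in the plane. The following theorem shows that this fails for $D\ge4$. The target forces the clusters with one particular pattern to act as point masses, and point masses are subject to Roth's irregularity of distribution.

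**Theorem 4.4.** Let $D\ge4$ and let $S$ be $r$-regular. There is $c_{D,r}>0$ such that, for all $K\ge2$,

$$E_K(S)\ge c_{D,r}\,K^{-\alpha}(\log K)^{1/(2P-2)} .$$

**Proof.** By Theorem 4.2 we may assume that $K$ is large. Put $R=r^{D-1}K$ and $\eta=1/(600D)$. For a power of two $m\ge4$, let $L=L(m)$ be the largest power of two with $L^2\le\frac12\log_2m$. Take the least $m$ with $\eta m^{P-1}L\ge R$, and set $n=m^PL$. With constants depending on $D$ and $r$, we have $m^{P-1}L\asymp K$, and so

$$Rm\le\eta n,\qquad L\asymp\sqrt{\log K},\qquad n\asymp K^\alpha L^{-1/(P-1)}.\tag{6}$$

*The target.* Let $\tau^\pm$ be the two patterns whose third and fourth entries both equal $\pm1$ and whose other entries equal $1$. Let $\sigma^*$ have entries $-1$ in positions $2$ and $4$, and $1$ elsewhere. Build $\Lambda$ with one level for each pattern other than $\tau^\pm$. Use base $mL$ for $\sigma^*$ and base $m$ for the others, so that $|\Lambda|=n/m^2$.

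Let $Y$ be uniform on $\Lambda$, and let $T$ be uniform on $(0,1)$ and independent of $Y$. With braces denoting the fractional part, let $G$ be the law of

$$Y+(T,\,T,\,\{mT\},\,\{mT\},\,T,\ldots,T).$$

Its marginals are uniform on $[0,|\Lambda|]$. Thus $G$ is a copula after rescaling, and rescaling preserves $\mathcal M_K(S)$. By (6), it suffices to show that no $H\in\mathcal M_K(S)$ satisfies $\|G-H\|\le\eta/n$. Suppose that some $H$ does.

*Reduction to small squares.* Put $\xi_j=\lceil m^2X_j\rceil-1$ and $\zeta=\lfloor\xi_3/m\rfloor$. Call a point *admissible* if, for some $y\in\Lambda$ and $d_1,d_2,d_3\in\{0,\ldots,m-1\}$,

$$\xi_j=m^2y_j+md_1+d_2\quad(j\ne3,4),\qquad \xi_j=m^2y_j+md_2+d_3\quad(j=3,4).$$

This holds almost surely under $G$, with $d_1,d_2,d_3$ the first base-$m$ digits of $T$. Admissibility is equivalent to the $D-1$ relations

$$\xi_j=\phi_j(\xi_1)\quad(j\ne1,3,4),\qquad\zeta=\phi_3(\xi_1),\qquad\xi_4=\phi_4(\xi_3).$$

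Here the maps are defined on $\{0,\ldots,n-1\}$ by

$$\phi_j(m^2y_1+e)=m^2y_j+e,\qquad\phi_3(m^2y_1+md_1+d_2)=my_3+d_2,\qquad\phi_4(m^2y_3+e)=m^2y_4+e,$$

for $y\in\Lambda$ and $0\le e<m^2$. Each relation says that a pair of coordinates lies in a union of $n$ disjoint rectangles. It therefore fails under $H$ with probability at most $4\eta$.

Apply Lemma 4.1 to each cluster and each relation. Choose a cluster, and one of its sets $A_s$ for each relation. The corresponding *fragment* is the set of admissible points at which the argument of each map lies in the chosen set. There are at most $R$ fragments, and their union has $H$-probability at least $1-12(D-1)\eta$.

Assign a pattern $\sigma$ to each fragment. For $j\ne1,4$, let $\sigma_j$ be the direction of $\phi_j$ on its chosen set, and let $\sigma_3\sigma_4$ be the direction of $\phi_4$. As in Theorem 4.2, the points $y$ that occur in the fragment form a $\sigma$-monotone subset of $\Lambda$.

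For fixed $y$, all the maps except $\phi_3$ are strictly increasing. Hence, within a fragment, $y$ determines $\xi_1$ if $\sigma_j=-1$ for some $j\ne3,4$. Similarly, $y$ determines $\xi_3$ if $\sigma_3\ne\sigma_4$. By (5) there are three cases.

- If $\sigma=\tau^\pm$, at most one $y$ occurs. As $\xi_1$ increases, $d_1$ and $\sigma_3d_2$ are nondecreasing, and their sum increases strictly. So $\xi_1$ takes at most $2m$ values.
- If $\sigma\notin\{\tau^+,\tau^-,\sigma^*\}$, at most $m$ points $y$ occur. So one of $\xi_1,\xi_3$ takes at most $m$ values.
- If $\sigma=\sigma^*$, at most $mL$ points $y$ occur. So the pair $(\xi_1,\xi_3)$ takes at most $mL$ values.

Each value of $\xi_1$ or $\xi_3$ has $H$-probability at most $2/n$. The fragments of the first two kinds therefore have total probability at most $4Rm/n\le4\eta$. Consequently there are at most $RmL\le\eta nL$ grid squares of side $m^{-2}$, which we call *marked*, whose union contains $(X_1,X_3)$ with $H$-probability at least $1-12D\eta=49/50$.

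The unit squares $(y_1,y_3)+(0,1]^2$, for $y\in\Lambda$, are disjoint. By Markov's inequality, one of them contains at most $3\eta m^2L\le m^2L$ marked squares and has $H$-mass at most $3/(50|\Lambda|)$ outside them.

Restrict the $(1,3)$-marginals of $G$ and $H$ to this unit square, translate it to $(0,1]^2$, and multiply both measures by $|\Lambda|$. From $G$ we obtain the law $\gamma$ of $(T,\{mT\})$. From $H$ we obtain a measure $\nu$ with mass at most $3/50$ outside the marked squares. Moreover,

$$\Delta(z):=(\gamma-\nu)\big((0,z_1]\times(0,z_2]\big)\quad\text{satisfies}\quad|\Delta|\le4\eta/m^2.\tag{7}$$

*Roth's method.* Put $\omega=1/(2m^2L)$. For each integer $s$ with $2L\le2^s\le m/2$, partition $(0,1]^2$ into dyadic rectangles of width $2^{-s}$ and height $2^s\omega$. Both sides are multiples of $m^{-2}$, so each marked square lies in one rectangle. There are $2m^2L$ rectangles, so at least half of them contain no marked square. Call these *empty*.

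For a rectangle $I$, let $\chi_I$ be the product of the Haar functions of its sides, each equal to $-1$ on the first half and $1$ on the second. Let $\psi_I$ be the product of the tent functions of height one on its sides. Fubini's theorem gives

$$\int\Delta\,\chi_I\,dz=\frac\omega4\int\psi_I\,d(\gamma-\nu).$$

Given $\{mT\}$, the variable $T$ is uniform on a shifted grid of step $1/m$. The horizontal tent is piecewise linear with knots in $m^{-1}\mathbb Z$, so its average over any such grid equals its integral. Since $\{mT\}$ is uniform, it follows that $\int\psi_I\,d\gamma=\omega/4$.

Let $f_s$ be the sum of $\chi_I$ over the empty rectangles. Then

$$\int\Delta f_s\,dz\ge\frac\omega4\Big(\frac18-\frac3{50}\Big)\ge\frac\omega{64}.$$

The functions $f_s$ are orthogonal and have $L^2$ norm at most one. Their number is $\log_2(m/L)-1$, which is at least $L^2$ for large $m$. Bessel's inequality now gives

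$$\|\Delta\|_{L^2}\ge\frac{L\omega}{64}=\frac1{128m^2}.$$

This contradicts (7), because $\eta<1/512$. ∎

## 5 Number of bins and comparison with GMM

The gain over $K^{-1}$ needs both oscillating marginals and both signs of dependence. The next theorem shows what happens when either is restricted.

**Theorem 5.1.** Let $D\ge2$ and let $S$ be $r$-regular.

a) For every $K$ and every $N\ge3$, $E_{K,N}(S)\ge1/(256rN)$.

b) For every $K$ there is a copula at distance at least $1/(272rK)$ from every $H\in\mathcal M_K(S)$ whose marginals $F_{k1}$ have unimodal densities. With $r=1$, this covers all GMMs with $K$ nondegenerate components.

c) If $S$ contains only Gumbel copulas, and Clayton or Frank copulas with positive parameter, then $E_K(S)\ge1/(36K)$.

**Proof.** Let $n$ be even, and put $\xi=\lceil nX_1\rceil-1$ and $J=\{0,\ldots,n-1\}$. We write $\Pr_k$ for probability in cluster $k$, and $\varepsilon=\|G-H\|$.

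For a) and b), let $\xi'$ be the indicator of $X_2>1/2$, and let $\phi(i)=i\bmod2$. Choose a copula $G$ under which $\xi'=\phi(\xi)$, for instance by making $X_2$ conditionally uniform on the prescribed half of $[0,1]$. Under $H$ this relation fails with probability at most $4n\varepsilon$. Let $A^k$ be the union of the sets that Lemma 4.1 gives for cluster $k$. Then

$$\sum_k\pi_k\Pr\nolimits_k(\xi\notin A^k)\le8n\varepsilon.\tag{8}$$

By parts a) and b) of that lemma, parity changes at most $2r-1$ times along $A^k$. Hence $A^k$ contains at most $2r-1$ pairs of consecutive integers.

Suppose that $X_1$ has a unimodal density. Then the law $p$ of $\xi$ is a unimodal sequence, with some mode $i_0$. Send each $i\in A^k\setminus\{i_0\}$ to its neighbor in the direction of $i_0$, which has at least the same mass. Discard $i_0$, $i_0+1$, and the at most $2r-1$ elements that are sent into $A^k$. On the remaining elements the map is injective, with values outside $A^k$. Thus $p(A^k)\le p(\mathbb Z\setminus A^k)+(2r+1)\max_ip_i$, and

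$$p(\mathbb Z\setminus A^k)\ge\frac12-2r\max_ip_i.\tag{9}$$

To prove a), recall that the density of $F_{k1}$ is a convex combination of the unimodal densities $b_i\le N$. Apply (9) to each of them to get $\Pr_k(\xi\notin A^k)\ge1/2-2rN/n$. With $n=8rN$, inequality (8) becomes $1/4\le64rN\varepsilon$.

To prove b), note that $\pi_k\Pr_k(\xi=i)\le1/n+2\varepsilon$ for all $i$ and $k$. By (8) and (9),

$$\frac12-2rK\Big(\frac1n+2\varepsilon\Big)\le8n\varepsilon.$$

With $n=8rK$ this becomes $1/4\le68rK\varepsilon$.

To prove c), let $X_2=1-X_1$ under $G$. Take $\xi'=\lceil nX_2\rceil-1$ and $\phi(i)=n-1-i$, so that (8) holds again. By Lemmas 2.4 b) and 4.1 a), the strictly decreasing map $\phi$ is nondecreasing on $A^k$. Hence $|A^k|\le1$, and $1-8n\varepsilon\le K(1/n+2\varepsilon)$. With $n=2K$ this becomes $1/2\le18K\varepsilon$. ∎

**Observation 5.2.** The bound for GMM is sharp up to the factor $(\log K)^{D-1/2}$. It suffices to convolve the $K$ point masses of [7] with a narrow Gaussian, since copulas are uniformly continuous.

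We can now give the complete answer in the plane.

**Corollary 5.3.** Let $D=2$, and let $S$ be full and $r$-regular, as is the set of copulas in [1]. For $K\ge1$ and $N\ge3$,

$$E_K(S)\asymp K^{-2},\qquad E_{K,N}(S)\asymp K^{-2}+N^{-1}.$$

Let $\hat H$ range over the estimators with values in $\mathcal M_{K,N}(S)$ that are based on $n$ independent observations from an unknown copula $G$. Then

$$\inf_{\hat H}\sup_G\mathbb E\|\hat H-G\|\asymp n^{-1/2}+K^{-2}+N^{-1}.$$

All constants depend only on $r$.

**Proof.** The first two relations follow from Theorems 3.4, 4.2 and 5.1 a).

Let $G_n$ be the empirical CDF. From a countable dense subset of $\mathcal M_{K,N}(S)$, choose the first $\hat H$ that minimizes $\|\hat H-G_n\|$ up to $1/n$. Then

$$\|\hat H-G\|\le E_{K,N}(S)+2\|G_n-G\|+1/n,$$

and $\mathbb E\|G_n-G\|=O(n^{-1/2})$ uniformly in $G$ [16].

Conversely, every such estimator has worst-case risk at least $E_{K,N}(S)$. The copulas $uv$ and $uv+n^{-1/2}uv(1-u)(1-v)$ are at distance $n^{-1/2}/16$, and the chi-square divergence of the second from the first is $1/(9n)$. Le Cam's two-point bound gives the remaining term $n^{-1/2}$. ∎

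**Observation 5.4.** With Rice's rule $N=2\lceil n^{1/3}\rceil$, the default in [1], the minimax risk in Corollary 5.3 has order $n^{-1/3}+K^{-2}$. Its order stops improving at $K\asymp n^{1/6}$. The rate $n^{-1/2}$ of the empirical CDF is attainable uniformly if and only if $K\gtrsim n^{1/4}$ and $N\gtrsim n^{1/2}$. By Theorem 5.1 b), a GMM needs $K\gtrsim n^{1/2}$.

## 6 Conclusions

We determined how closely a copula mixture with $K$ clusters and arbitrary marginals can fit the worst distribution in Kolmogorov distance. The error has order $K^{-2}$ in the plane, and $K^{-\alpha}$ up to logarithms in general. The advantage over GMM is thus quadratic for $D=2$, while the gain $\alpha-1$ in the exponent decays exponentially with $D$. The Gaussian copula alone attains this exponent, and no regular set of copulas improves it, whatever the marginal estimator or the fitting algorithm. BSHQI marginals impose the further limit $N^{-1}$.

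These are worst-case results about the model. The upper bounds use copula parameters near perfect dependence, and we do not claim that the EM iteration of [1] finds the corresponding mixtures. We have not determined whether a logarithmic factor is necessary for $D=3$, or its exact order for $D\ge4$.
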